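\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Stability for Packet-oblivious Routing\\ in Multi-hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing algorithm is \emph{stable} if its queues stay bounded while packets keep being injected. Cholvi, Garncarek, Jurdzi\'nski and Kowalski proved that a fixed transmission schedule, combined with the Longest-In-System policy, is stable in radio networks for every adversarial injection rate below $1/(e(\Delta+1))$. Here $\Delta$ bounds the in-degree of the conflict graph, and the schedule depends only on $\Delta$ and on a bound on the number of links.

We give a short, self-contained proof. It takes a packet of maximum age and applies one counting inequality along its route, from the last link back to the first. Applied in the forward direction, the same inequality handles their three other queuing policies in a single induction. We also observe that the asymptotic optimality of the rate, in the worst case over networks of a given degree, follows from counting the links of a clique.
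\end{abstract}

\section{Introduction}

The queues of a network can grow without bound even though no link is asked to carry more than its capacity. Adversarial queuing theory~\cite{BKRSW,AAFKLL} asks which policies prevent this under worst-case traffic. For wireline networks, Andrews et al.~\cite{AAFKLL} proved that four policies are stable at every rate below~$1$: Longest-In-System (LIS), Shortest-In-System (SIS), Nearest-From-Source (NFS) and Furthest-To-Go (FTG). \`Alvarez et al.~\cite{ABDFS} extended the last three results to links that may fail, and Koukopoulos et al.~\cite{KMNS} studied networks that mix several policies.

In radio networks, transmissions also interfere with one another. Chlebus et al.~\cite{CCK} studied LIS and SIS in this setting, with an oracle that tells nodes when to transmit. Cholvi, Garncarek, Jurdzi\'nski and Kowalski~\cite{CGJK} used fixed schedules given by \emph{universally strong selectors}. Their main result~\cite[Theorem~3]{CGJK} is that an $(m,\Delta+1,\epsilon)$-universally-strong selector combined with LIS is stable at every rate $\rho<\epsilon/(\Delta+1)$, in every network with at most $m$ links whose conflict graph has in-degree at most $\Delta$.

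The proofs for LIS in~\cite{CCK,CGJK} follow that of~\cite{AAFKLL}, which is the simplest earlier proof we know. Packets are grouped into classes by injection time. A recurrence bounds the delay of a packet in terms of the unknown number of ``active'' classes. A second argument proposes a bound on that number and refutes its first violation. For SIS, NFS and FTG, the proof in~\cite{CGJK} is a reduction to the theorems of~\cite{ABDFS}.

\paragraph*{Our results}
We prove the main result of~\cite{CGJK} for every selector, the full range of rates, every burstiness and arbitrary tie-breaking. We then prove its extensions to the other policies and to schedules given by colorings, and the two optimality theorems. Table~\ref{tb} compares the arguments. No earlier stability theorem is used.

The simplification for LIS comes from analyzing only a packet that holds the age record. While it waits in a queue, the packets served there come from an injection window no longer than its own remaining lifetime. The unknown maximum age therefore cancels, and each wait is bounded in terms of the later waits alone. No classes and no second argument are needed. All four policies end up with the same delay bound.

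\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Result of \cite{CGJK} & Proof in \cite{CGJK} & Proof here\\ \hline\hline
LIS (Theorems 3, 5) & active classes, first violation & one inequality, applied backward\\ \hline
SIS, NFS, FTG (Theorems 7, 8) & reduction to \cite{ABDFS} & the same inequality, applied forward\\ \hline
Optimality (Theorems 4, 6) & a family of trees, and a clique & the clique alone\\ \hline
\end{tabular}
\caption{The results and their proofs.}
\label{tb}
\end{table}

Several ingredients are borrowed. The estimate of a single wait under LIS is, in substance, that of Andrews et al.~\cite{AAFKLL}, who also use induction on the position in the route for NFS and FTG. Comparing arrivals with service over a busy period is standard~\cite{Cruz}. The calculations behind the selectors come from~\cite[Theorem~1]{CGJK}, and the clique is the example of~\cite[Theorem~6]{CGJK}. Our contribution is the shorter way of deriving the theorems from these ingredients.

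Section~\ref{sec:model} fixes the model and Section~\ref{sec:sel} provides selectors. Section~\ref{sec:local} proves the main result and its optimality. Sections~\ref{sec:global} and~\ref{sec:other} treat colorings and the other policies, and Section~\ref{sec:concl} concludes. The size of selectors, which has no effect on the range of stable rates, is discussed in the Appendix.

\section{Model and Problem Definition}
\label{sec:model}

We work in the model of~\cite{CGJK}.

\paragraph*{Wireless radio network}
The network is a symmetric directed graph $G$. Its edges are called \emph{links} and carry distinct labels from $[m]=\{1,\dots,m\}$. Time consists of rounds $0,1,2,\dots$, and a \emph{window} is a set of consecutive rounds. In a round, a node either listens or transmits one packet. A packet sent over the link $(u,v)$ crosses it exactly when $v$ listens and no other neighbor of $v$ transmits.

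\paragraph*{Conflict graphs}
A link $z'$ \emph{blocks} a different link $z=(u,v)$ if $z'$ starts at $v$ or at a neighbor of $v$. The \emph{conflict graph} $H$ has the links as vertices, with an edge from $z'$ to $z$ whenever $z'$ blocks $z$. We write $\Delta^H_{in}$ for its maximum in-degree and $\chi(H)$ for its chromatic number, ignoring directions.

\paragraph*{Routing protocols and transmission schedules}
Each link has a queue. A packet is in the first queue of its route from its injection round on. It remains in a queue up to and including the round in which it crosses that link. In the following round it is in its next queue or has been delivered.

A \emph{schedule} names a set of links for each round. A named link with a nonempty queue sends the packet chosen by the queuing policy. LIS chooses a packet with the earliest injection round, and SIS one with the latest. NFS chooses a packet that has crossed the fewest links, and FTG one with the most links left. Ties are broken arbitrarily. These protocols are \emph{packet-oblivious}: they consult only a fixed schedule and data given to packets at injection.

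A round is \emph{clear} for $z$ if the schedule names $z$ and no link that blocks $z$. If the queue of $z$ is nonempty in a clear round, then a packet crosses $z$.

\paragraph*{Adversaries}
A \emph{$(\rho,b)$-adversary} injects packets together with their routes. For every link $z$ and every window of $w$ rounds, at most $\rho w+b$ of the packets injected in the window have $z$ on their routes. Routes are paths, so they repeat no link, and we let $L\le m$ bound their lengths. A protocol is \emph{stable} if the number of queued packets is bounded independently of time.

\section{Selectors as transmission schedules}
\label{sec:sel}

\begin{definition}[\cite{CGJK}]
Sets $S_0,\dots,S_{T-1}\subseteq[n]$ form an \emph{$(n,k,\epsilon)$-universally-strong selector} of size $T$ if, whenever $z\in A\subseteq[n]$ and $|A|\le k$, at least $\epsilon T/k$ indices $r$ satisfy $S_r\cap A=\{z\}$.
\end{definition}

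\begin{lemma}
\label{lem:sel}
For all $n,k\ge2$ there is an $(n,k,1/e)$-universally-strong selector.
\end{lemma}
\begin{proof}
For $0\le r<k^n$, write $r$ with $n$ digits in base $k$, and let $S_r$ be the set of positions of its zeros. The fraction of indices with $S_r\cap A=\{z\}$ is
\[
\frac1k\Bigl(1-\frac1k\Bigr)^{|A|-1}\ \ge\ \frac1k\Bigl(1+\frac1{k-1}\Bigr)^{-(k-1)}\ >\ \frac1{ek}.\qedhere
\]
\end{proof}

Sampling from these sets gives a selector of polynomial size with the same $\epsilon$ (see the Appendix).

\section{The local-knowledge routing algorithm}
\label{sec:local}

The algorithm \textsc{USS-plus-Alg} of~\cite{CGJK} is given $m$ and an integer $\Delta\ge1$ with $\Delta^H_{in}\le\Delta$. It fixes an $(m,\Delta+1,\epsilon)$-universally-strong selector $S_0,\dots,S_{T-1}$, names the links of $S_{t\bmod T}$ in round $t$, and uses the queuing policy \textsc{Alg}.

\subsection{Stability of the \textsc{USS-plus-LIS} algorithm}

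We need one property of the schedule, a version of the frequent schedules of~\cite{CGJK}.

\begin{definition}
A schedule is \emph{$(\sigma,T)$-clear} if every link has at least $\sigma T$ clear rounds in every window of $T$ rounds.
\end{definition}

Fix such a schedule and a $(\rho,b)$-adversary with $\rho<\sigma$. Put
\[
\varphi(x)=\frac{\sigma x+\sigma T+b}{\sigma-\rho},\qquad D_0=0,\qquad D_i=\varphi(D_{i-1}).
\]
The function $\varphi$ is increasing, and $D_0<D_1<D_2<\cdots$. Here is the counting inequality.

\begin{lemma}
\label{lem:count}
Suppose that the queue of a link is nonempty for $w$ consecutive rounds, and that all packets crossing the link in these rounds were injected in one window of at most $w+x$ rounds. Then $w+x\le\varphi(x)$.
\end{lemma}
\begin{proof}
At least $\sigma T\lfloor w/T\rfloor\ge\sigma(w-T)$ of the $w$ rounds are clear, and a different packet crosses in each. Hence $\sigma(w-T)\le\rho(w+x)+b$, which rearranges to $w+x\le\varphi(x)$.
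\end{proof}

\begin{lemma}
\label{lem:lis}
Under a $(\sigma,T)$-clear schedule with LIS and $\rho<\sigma$, no packet spends more than $D_L$ rounds in the network.
\end{lemma}
\begin{proof}
Stop the execution after any finite number of rounds. Among all packets injected so far, delivered or not, let $p$ be one that has spent the most rounds in the network, say the $M$ rounds $a,\dots,a+M-1$. It suffices to show that $M\le D_L$.

These rounds split into at most $L$ stays, one in each queue that $p$ has visited. Consider a stay that starts in round $s$, lasts $w$ rounds and is followed by $x$ more of the $M$ rounds, so that
\[
s+w+x=a+M.
\]
A packet that crosses this link during the stay was injected no later than round $a$, by LIS. It was injected no earlier than round $s-M+1$, by the choice of $p$. This is a window of $a+M-s=w+x$ rounds, so Lemma~\ref{lem:count} gives $w+x\le\varphi(x)$.

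Start from the last stay, where $x=0$, and go backward. By induction, the last $i$ stays together take at most $D_i$ rounds. Hence $M\le D_L$.
\end{proof}

The main result follows.

\begin{theorem}[{\cite[Theorem 3]{CGJK}}]
\label{thm:main}
In every network with at most $m$ links and $\Delta^H_{in}\le\Delta$, and with any $(m,\Delta+1,\epsilon)$-universally-strong selector, \textsc{USS-plus-LIS} is stable against every $(\rho,b)$-adversary with $\rho<\epsilon/(\Delta+1)$.
\end{theorem}
\begin{proof}
Apply the selector property to the set $A$ formed by a link $z$ and the links that block it. Every window of $T$ rounds uses each index once, so the schedule is $(\sigma,T)$-clear with $\sigma=\epsilon/(\Delta+1)$. By Lemma~\ref{lem:lis}, the packets in a queue were all injected within the last $D_L$ rounds. There are thus at most $\rho D_L+b$ of them.
\end{proof}

Summing the geometric series for $D_L$ makes this bound explicit:
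\[
\rho D_L+b\ \le\ (b+\sigma T)\,(1-\rho/\sigma)^{-L}.
\]

\begin{corollary}
\label{cor}
With the selector of Lemma~\ref{lem:sel}, \textsc{USS-plus-LIS} is stable for $\rho<1/(e(\Delta+1))$. Given only $m$ and a bound $d\ge1$ on the in-degree of $G$, it can be run so as to be stable for $\rho<1/(e\,d(d+1))$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $\epsilon=1/e$. For the second, the link $(u,v)$ and all links that block it start at $v$ or at one of its at most $d$ neighbors. We may therefore take $\Delta+1=d(d+1)$.
\end{proof}

\subsection{Optimality of the injection rate}

Theorem~4 of~\cite{CGJK} rules out rates $\omega(1/d^2)$ on the class of networks of degree at most $d$, for algorithms that do not know the topology. The clique gives this conclusion with no restriction on what the algorithm knows.

\begin{theorem}
\label{thm:lower}
Let $d\ge1$ and $\rho>1/(d(d+1))$. In the complete network on $d+1$ nodes, there is a $(\rho,1)$-adversary against which no routing algorithm is stable.
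\end{theorem}
\begin{proof}
If two nodes transmit together, nothing is received. So at most one packet is delivered per round. In round $t$, let the adversary inject $\lfloor\rho(t+1)\rfloor-\lfloor\rho t\rfloor$ one-link packets at each of the $d(d+1)$ links. After $t$ rounds at least $d(d+1)\lfloor\rho t\rfloor-t$ packets are queued, and this tends to infinity.
\end{proof}

Thus the threshold in Corollary~\ref{cor} is within a factor $e$ of the best that any algorithm can guarantee on all networks of degree at most $d$.

\section{The global-knowledge routing algorithm}
\label{sec:global}

The algorithm \textsc{Coloring-plus-Alg} of~\cite{CGJK} takes a proper coloring of $H$ with $\chi(H)$ colors, names the color classes in cyclic order, and uses the policy \textsc{Alg}.

\begin{theorem}[{\cite[Theorems 5 and 6]{CGJK}}]
\label{thm:col}
\textsc{Coloring-plus-LIS} is stable against every $(\rho,b)$-adversary with $\rho<1/\chi(H)$. In complete networks, no algorithm guarantees stability for any $\rho>1/\chi(H)$.
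\end{theorem}
\begin{proof}
The schedule is $(1/\chi(H),\chi(H))$-clear, so Lemma~\ref{lem:lis} bounds every queue by $\rho D_L+b$, as before. In the complete network on $d+1$ nodes, any two links block each other. Hence $\chi(H)=d(d+1)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Extension to the other scheduling policies}
\label{sec:other}

For LIS, the quantity $x$ in Lemma~\ref{lem:count} was the time spent after leaving a queue. For the other policies, it bounds the time spent before reaching the queue.

\begin{theorem}[{\cite[Theorems 7 and 8]{CGJK}}]
\label{thm:other}
Lemma~\ref{lem:lis} also holds for SIS, NFS and FTG. Consequently, so do Theorem~\ref{thm:main}, Corollary~\ref{cor} and Theorem~\ref{thm:col}.
\end{theorem}
\begin{proof}
Consider a packet queued at the $j$-th link of a route of length $\ell$. Its \emph{rank} is $j$ under SIS and NFS, and $L-\ell+j$ under FTG. Ranks lie in $[L]$ and rise by one with each hop. Both NFS and FTG choose a packet of least rank.

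We show by induction on $i$ that a packet of rank at most $i$ in round $t$ has spent at most $D_i$ rounds in the network by the end of that round. The case $i=0$ is vacuous, and the case $i=L$ is what we need.

Let $p$ be such a packet, queued at the link $z$. Let $s,\dots,t$ be the longest window ending at $t$ in each round of which this queue holds a packet of rank at most $i$, and put $w=t-s+1$. By maximality, each of those packets joined the queue in round $s$ or later. On joining, it was either new or had rank at most $i-1$ in the previous round. In both cases it was injected no earlier than $s-D_{i-1}$.

A packet that crosses $z$ during the window is one of those packets (under NFS and FTG), or was injected no earlier than one of them (under SIS). So it was injected between $s-D_{i-1}$ and $t$, a window of at most $w+D_{i-1}$ rounds. Lemma~\ref{lem:count} gives $w+D_{i-1}\le\varphi(D_{i-1})=D_i$. As $p$ was injected in this same window, the induction is complete.
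\end{proof}

The last proof still works if each link switches at will between SIS and NFS, or between SIS and FTG. In wireline networks, compositions of these policies were already known to be stable, while compositions with LIS can be unstable~\cite{KMNS}. This suggests why LIS calls for the opposite direction.

\section{Conclusions and future work}
\label{sec:concl}

The stability theorems of~\cite{CGJK} all follow from Lemma~\ref{lem:count}, applied backward along the route of a packet of maximum age for LIS, and forward by rank for SIS, NFS and FTG. Interference enters only through the number of clear rounds. It would be interesting to know whether the argument extends to schedules that react to the contents of the queues.

\appendix

\section{Selectors of polynomial size}

The size $T$ affects the queue bound only through the factor $b+\sigma T$. For completeness, we recall the sampling argument of~\cite[Theorem~1]{CGJK}, which makes $T$ polynomial.

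\begin{lemma}
Let $n,k\ge2$, $c=(1-1/k)^{k-1}$ and $0<\epsilon<c$. For every integer $T>2k^2\ln n/(c-\epsilon)^2$ there is an $(n,k,\epsilon)$-universally-strong selector of size $T$.
\end{lemma}
\begin{proof}
Draw $T$ indices independently and uniformly from the construction in Lemma~\ref{lem:sel}. For $z\in A$ with $|A|\le k$, the number $X$ of draws with $S_r\cap A=\{z\}$ is binomial with mean $\mu\ge cT/k$. The Chernoff bound states that $\Pr[X\le(1-\delta)\mu]\le\exp(-\delta^2\mu/2)$ for $0\le\delta\le1$. With $\delta=1-\epsilon/c$, and since $c\le1$, it gives
\[
\Pr[X<\epsilon T/k]\ \le\ \exp\bigl(-(c-\epsilon)^2T/(2k)\bigr)\ <\ n^{-k}.
\]
Each pair $(z,A)$ is described by a $k$-tuple that lists $A$, with repetitions allowed, starting from $z$. There are thus at most $n^k$ pairs, and some outcome works for all of them.
\end{proof}

For fixed $\epsilon<1/e$ this gives size $O(k^2\ln n)$. For $\epsilon=1/e$, note that
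\[
\ln c=-1+\sum_{j\ge1}\frac{1}{j(j+1)k^j}\ \ge\ -1+\frac1{2k}.
\]
Hence $c-1/e\ge1/(2ek)$, and the size is $O(k^4\ln n)$. Theorem~1 of~\cite{CGJK} states $O(k^2\ln n)$ at this endpoint too, but its calculation contains the same factor $(c-\epsilon)^{-2}$. We do not claim the smaller size at the endpoint, and none of the stability theorems depends on it.

\end{document}
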